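# Removing the Disturbance of Beam Splitters in Quantum Estimation for the Gaussian P-Function by Squeezed Light and Feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the quantum Gaussian state family, Tsuda, Matsumoto and Hayashi showed that Hayashi's optimal scheme becomes inconsistent when its beam splitters have random transparency. They recovered part of the loss by stopping the operation early. We show that the whole loss can be recovered if squeezed vacua, feedforward, and exact single-mode displacements, phase shifts and measurements are available. Sixty beam splitters of unknown transparency, each used once, then simulate an ideal balanced beam splitter to any accuracy $\gamma$ on inputs of bounded mean photon number, without postselection. The transparencies are only required not to concentrate near $0$ and $1$. Hence the noiseless asymptotic risk is attained with $60(n-1)$ noisy beam splitters for $n=2^m$ samples, however large the noise variance is. The simulation uses a squeezing parameter of order $\log(1/\gamma)$. For independent angles with bounded densities, we prove that this order is necessary for any simulation by the same Gaussian operations with a bounded number of beam splitters.

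*Key words and phrases:* beam splitter, counting measurement, feedforward, heterodyne measurement, quantum Gaussian state, squeezed vacuum.

## 1. Introduction

In quantum estimation, letting the samples interact before they are measured can reduce the error. The interaction must be supplied by a physical device, so one has to ask how much of the gain survives when the device is inaccurate. We study this question for the Gaussian $P$-function, where most of the argument is a calculation with ordinary random variables.

The model has two location parameters and one scale parameter. Yuen and Lax [1] and Holevo [2] solved the location problem. Hayashi [3] attained the asymptotic bound for all three parameters. His scheme collects the common amplitude of the samples in one mode by beam splitters and counts the photons in the other modes. Tsuda, Matsumoto and Hayashi [4] gave each beam splitter an independent normal error in its angle and found that the scheme is then inconsistent. Their corrected scheme stops after a fixed number of stages. It is consistent, but it does not attain the noiseless bound.

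Other remedies for inaccurate couplers have been developed since. Miller [5] and Hamerly, Bandyopadhyay and Englund [6] compensate fixed fabrication errors by tuning phase shifters. Lau and Clerk [7] obtain perfect state transfer from known imperfect couplers and single-mode squeezing. These methods need an error that is known or that persists from one use to the next. The unitary averaging of Marshman et al. [8, 9] treats random errors. It reduces their variance in inverse proportion to the number of redundant copies, it relies on postselection, and it cancels the errors of its own encoding beam splitters to first order.

In this paper, a beam splitter is used only once and its angle is not given to the experimenter. All interactions between modes, including those of the correction, are made by such beam splitters. To the operations of [4] we add squeezed vacua, displacements, phase shifts, homodyne measurement and feedforward. Each added physical operation acts on one mode and is assumed exact.

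We prove that 60 noisy beam splitters then simulate an ideal one to any accuracy on inputs of bounded mean photon number (Theorem 1). The angles may be correlated, biased, or uniform on the circle, provided that the transparencies do not concentrate near $0$ and $1$. It follows that Hayashi's noiseless bound is attained in the noise model of [4] at every noise level (Theorem 2). We know of no earlier scheme that removes such errors without postselection by a number of beam splitters independent of the accuracy. Accuracy is paid for in squeezing and in bright displacements. For independent angles with bounded densities, we show that our order of squeezing is optimal among Gaussian simulations with a bounded number of beam splitters (Theorem 3).

Several ingredients are known for accurate beam splitters. Gates induced by a squeezed ancilla and homodyne feedforward are due to Filip, Marek and Andersen [10]. Programming a gate by the choice of later measurements is the method of continuous-variable cluster states [11, 12]. A Bell measurement with two bright beams a quarter period apart appears in Zhang and Peng [13]. Monitoring a fluctuating transmittance by a bright reference is also familiar [14]. Here the reference has to travel in the signal modes themselves, and it adds a large error to them. Our contribution is to confine this error to one chosen direction, to read the angle using only other noisy beam splitters, and to build a gate that the remaining error does not affect.

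## 2. Problem

We describe a mode by its phase-space point $x+ip$, also written as the column $(x,p)$, and a state by its Wigner function. The letters $g,g'$ always denote fresh independent $N(0,1/4)$ variables. The vacuum has the point $(g,g')$.

A sample with parameters $(\theta,\eta,\nu)$ has independent normal coordinates with means $\theta,\eta$ and variance $\nu/2+1/4$. Its mean photon number is $\theta^2+\eta^2+\nu$.

A beam splitter of angle $\tau$ has transparency $\cos^2\tau$. It acts on the pair of points $\xi\in\mathbf C^2$ by
$$
R_\tau=\begin{pmatrix}\cos\tau&\sin\tau\\-\sin\tau&\cos\tau\end{pmatrix}=e^{\tau J},
\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

A *circuit* consists of a bounded number of the following operations.

1. Add an ancilla in the squeezed vacuum $(\delta g,g'/\delta)$. Here $\delta=e^{-r}$, and $r\ge0$ is the *squeezing parameter*.
2. Displace one mode by a chosen complex number, or shift its phase by a chosen angle.
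3. Apply a noisy beam splitter to two modes. The $k$-th one used has an unobserved angle $\tau_k$.
4. Measure one mode and remove it. The homodyne measurement reads $x$, and the heterodyne measurement reads $(x+g,p+g')$.

Each choice may depend measurably on earlier readings. No run is rejected. A phase shift followed by a homodyne measurement reads any chosen real linear function of $(x,p)$.

We use the standard fact that these Gaussian operations act on Wigner functions exactly as the classical random maps just described act on densities (see [15]). By linearity this also holds for Wigner functions that are not positive.

The sequence $(\tau_k)$ is independent of the input and of the variables $g$. We consider two conditions, each with a known constant $L\ge1$.

**(A)** $P(|\sin2\tau_k|<t)\le Lt$ for all $k$ and all $t>0$.

**(B)** The $\tau_k$ are independent, and their densities modulo $2\pi$ are at most $L/(2\pi)$.

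**REMARK 1.** For $t\le1$, the set $\{|\sin2\tau|<t\}$ has length $4\arcsin t\le2\pi t$ on the circle. Hence (B) implies (A). In [4] the angles are independent $N(\pi/4,\epsilon\log2)$ variables. They satisfy (B) for every $\epsilon>0$, with $L=1+\sqrt{2\pi/(\epsilon\log2)}$. Condition (A) allows any dependence between the angles. It also allows arbitrary fixed angles with $|\sin2\tau_k|\ge1/L$.

A circuit with two input and two output modes defines a channel $\Lambda$ by averaging over angles and readings. Let $U$ be the unitary operator of the ideal beam splitter $R_{\pi/4}$. We say that the circuit has *error at most $\gamma$ at photon number $\mu$* if
$$
\bigl\|(\Lambda\otimes{\rm id})(\rho)-(U\otimes I)\rho(U\otimes I)^*\bigr\|_1\le\gamma \tag{2.1}
$$
for every state $\rho$ of the inputs and a reference system in which the inputs have total mean photon number at most $\mu$. This is the energy-constrained diamond distance, used for Gaussian gates in [16].

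**REMARK 2.** Some condition like (A) is needed. If all angles are multiples of $\pi/2$, the beam splitters only permute the modes up to sign. A circuit then maps product states to separable states, whereas $U$ does not.

## 3. Hayashi's estimation and its disturbance

Let $n=2^m$. The transformation $G_2$ of [4] pairs the samples and applies $R_{\pi/4}$ to each pair. It then repeats this on the first outputs, for $m$ stages in all, using $n-1$ beam splitters.

If the beam splitters are ideal, the outputs are independent. The first has parameters $(\sqrt n\theta,\sqrt n\eta,\nu)$, and the others have $(0,0,\nu)$. Let $(X_1,Y_1)$ be the heterodyne reading of the first output. Let $Z_2,\dots,Z_n$ be the photon counts of the others, which are geometric with mean $\nu$. Hayashi's estimators
$$
\hat\theta=\frac{X_1}{\sqrt n},\qquad \hat\eta=\frac{Y_1}{\sqrt n},\qquad \hat\nu=\frac1{n-1}\sum_{j=2}^nZ_j \tag{3.1}
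$$
are unbiased, with covariance matrix
$$
V_2={\rm diag}\Bigl(\frac{\nu+1}{2n},\ \frac{\nu+1}{2n},\ \frac{\nu(\nu+1)}{n-1}\Bigr). \tag{3.2}
$$
The limit $(\nu+1)^2$ of $n\,{\rm tr}V_2$ is the Cramér–Rao type bound over all collective measurements [3].

With the noise of Remark 1, the mean of $\hat\theta$ becomes $n^{-\epsilon/2}\theta$. If one stops after $m_0$ stages and removes the bias, the estimator of $\theta$ has variance at least $2^{\epsilon m_0}(\nu+1)/(2n)$. Both facts are from [4].

## 4. Measuring the angle of a noisy transformation

Fix $K\ge2$ and $0<\delta\le1$. All ancillas in Sections 4 and 5 have this $\delta$. Call a run *regular* if every angle satisfies $|\sin2\tau|\ge1/K$ and every variable $g$ satisfies $|g|\le K$. In a regular run, $|\cos\tau|$ and $|\sin\tau|$ are at least $1/(2K)$.

Lemmas 2–7 concern regular runs whose input points have modulus at most a given number $M\ge1$. We use the following conventions.

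- $C$ denotes an absolute constant, which may change from line to line.
- $O(y)$ denotes a quantity of modulus at most $K^Cy$. **The factor $K^C$ does not depend on $M$, on $\delta$, or on the displacements.**
- A quantity is *known* if it is computed from the readings obtained so far.
- Whenever we take an amplitude large enough, a value $(KM/\delta)^C$ fixed in advance suffices.

A *frame* is a known matrix $S\in SL_2(\mathbf R)$ with $\|S\|=O(1)$. Its inverse is then a frame too. A mode *holds* $z\in\mathbf R^2$ in the frame $S$ if its point is $Sz+O(\delta)$.

To learn an angle, we add a large displacement $Dv$, called the *pilot*, before the beam splitter. The first lemma describes what remains after its estimated image is subtracted. Angles are compared modulo $2\pi$.

**LEMMA 1.** *Let $\xi,v\in\mathbf C^2$, $D>0$ and $|\tau-\hat\tau|\le B/D$. Then*
$$
R_\tau(\xi+Dv)-DR_{\hat\tau}v=R_{\hat\tau}(\xi+uJv)+\omega,
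$$
*where $u$ is real, $|u|\le B$, and $|\omega|\le(B|\xi|+B^2|v|)/D$.*

**PROOF.** Put $\Delta=\tau-\hat\tau$ and $u=D\Delta$. Use $R_\tau=R_{\hat\tau}e^{\Delta J}$, together with $\|e^{\Delta J}-I\|\le|\Delta|$ and $\|e^{\Delta J}-I-\Delta J\|\le\Delta^2$. $\Box$

In each application, $B$ will not depend on $D$. We take $D$ so large that $|\omega|\le\delta$ and $B/D\le1/(4K)$, and we write
$$
c=\cos\hat\tau,\qquad s=\sin\hat\tau .
$$
Then $c,s$ are known and $|c|,|s|\ge1/(4K)$. The unknown number $u$ is not small, but we can choose its direction $Jv$.

We first build a measurement that is fine in one direction and coarse in the other.

**LEMMA 2.** *A circuit with one noisy beam splitter consumes a mode with point $(x,p)$ and returns numbers $\beta,f,h$ such that*
$$
\beta=O(1),\qquad f=p+\beta x+O(\delta),\qquad h=x+O(1/\delta).
$$

**PROOF.** As the second mode take an ancilla $(x_0,p_0)$, turned so that $x_0=O(1/\delta)$ and $p_0=O(\delta)$. Add the pilot with $v=(1,0)$ and apply the beam splitter. Let $(X,P)$ be the heterodyne reading of the first output. On the second output $(x_2,p_2)$, read $Y=x_2+p_2/\delta$ by the homodyne measurement. Then
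$$
(X,Y)=D(\cos\tau,-\sin\tau)+O(M/\delta).
$$
For large $D$, the angle $\hat\tau=\arg(X-iY)$ therefore satisfies the hypothesis of Lemma 1 with $B=O(M/\delta)$.

Since $Jv=(0,-1)$, Lemma 1 gives, with $q=x_0-u$,
$$
\begin{aligned}
P&=cp+O(1),\\
X-cD&=cx+sq+O(1),\\
Y+sD&=-sx+cq-sp/\delta+O(1).
\end{aligned}
$$
The unknown $q$ cancels in
$$
y:=cX-sY-D=x+s^2p/\delta+O(1).
$$
Take $\beta=\delta/s^2$, $f=\beta y$ and $h=y-P/(c\beta)$. $\Box$

Next we obtain a coarse reading while keeping the mode.

**LEMMA 3.** *Given a mode with point $z=(x,p)$, a circuit with two noisy beam splitters returns a number $x+O(1/\delta)$ and a mode holding $z$.*

**PROOF.** As the second mode take an ancilla with $x_0=O(\delta)$ and $p_0=O(1/\delta)$. Displace it by a real number $H\ge M/\delta$. Add the pilot with $v=(i,0)$ and $D\ge H$, and apply the beam splitter. Apply Lemma 2 to the second output, with an input bound $O(D)$. Its errors do not depend on this bound, so
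$$
h=H\cos\tau+O(M/\delta),\qquad f=-D\sin\tau+O(H).
$$

Take $H$ large enough that $h$ has the sign of $\cos\tau$. Define $\hat\tau$ by requiring that $\sin\hat\tau=-f/D$ and that $\cos\hat\tau$ have the sign of $h$. We have $|\sin\tau|\le1-1/(8K^2)$, and the derivative of $\arcsin t$ is $O(1)$ for $|t|\le1-1/(16K^2)$. Hence, for large $D$, Lemma 1 applies with $B=O(H)$.

Here $Jv=(0,-i)$. With $q=p_0-u$, the two outputs of the beam splitter are, up to $O(\delta)$,
$$
(cx+sH,\ cD+cp+sq),\qquad(-sx+cH,\ -sD-sp+cq).
$$
Therefore $(cH-h)/s=x+O(1/\delta)$, which is the required number. Also
$$
f':=f+sD-\beta cH=-sp+cq-\beta sx+O(\delta).
$$
Displace the first output by $(-sH,\,-cD-sf'/c)$. Its point becomes
$$
\begin{pmatrix}c&0\\ \beta s^2/c&1/c\end{pmatrix}\begin{pmatrix}x\\p\end{pmatrix}+O(\delta),
$$
and this matrix is a frame. $\Box$

We can now learn the angle of a beam splitter and keep both of its outputs.

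**LEMMA 4.** *Let $\kappa=O(1)$ be a known real number. Given two modes with points $\xi\in\mathbf C^2$, a circuit with five noisy beam splitters returns an angle $\hat\tau$ with $|c|,|s|\ge1/(4K)$ and two modes holding the components of*
$$
R_{\hat\tau}\bigl(\xi+u(\kappa,i)\bigr), \tag{4.1}
$$
*where $u=O(M/\delta)$ is real.*

**PROOF.** Multiply both points by $i$ using phase shifts. Add the pilot with $v=(1,i\kappa)$ and apply the beam splitter. The real parts of the outputs are $D\cos\tau+O(M)$ and $-D\sin\tau+O(M)$.

Apply Lemma 3 to each output, with an input bound $O(D)$. The two returned numbers equal $D(\cos\tau,-\sin\tau)+O(M/\delta)$. As in Lemma 2, they determine $\hat\tau$ with $B=O(M/\delta)$.

The modes now hold the components of $R_\tau(i\xi+Dv)$ in frames $S_1,S_2$. Displace mode $j$ by $-DS_j(R_{\hat\tau}v)_j$. Since $Jv=i(\kappa,i)$, Lemma 1 shows that the modes hold the components of $i$ times (4.1). Absorb the factor $i$ into the frames. $\Box$

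## 5. Correcting the noisy transformation

Three defects remain in Lemma 4: the angle is random, the error $u$ is large, and the outputs are in random frames. We remove them using the following rules for a mode that holds $z$ in a frame $S$.

- **(R1)** We can add a known vector $y$ to $z$, by displacing the mode by $Sy$.
- **(R2)** We can consume the mode and read any known linear function of $z$ with coefficients $O(1)$, up to an error $O(\delta)$, by the homodyne measurement.
- **(R3)** For any frame $A$, the mode also holds $Az$, in the frame $SA^{-1}$. This needs no operation.
- **(R4)** A phase shift makes the frame lower triangular. For $z=(x,p)$, the point of the mode is then $(ax,\ bx+p/a)+O(\delta)$, where $a,1/a,b$ are known and $O(1)$.

The next lemma copies the coordinate $x$. It directs the error $u$ along the broad coordinate of an ancilla.

**LEMMA 5.** *A circuit with five noisy beam splitters turns a mode holding $(x,p)$ into two modes holding $(x,p-q)$ and $(x,q)$, for some real $q$.*

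We call these the *main mode* and the *side mode*.

**PROOF.** Apply (R4) and put $\tilde p=bx+p/a$. Apply Lemma 4 with $\kappa=0$ to this mode and an ancilla with $x_0=O(\delta)$. With $w=p_0+u$, the outputs hold
$$
(cax,\ c\tilde p+sw),\qquad(-sax,\ -s\tilde p+cw).
$$
By (R3), they also hold
$$
\bigl(x,\ ac(c\tilde p+sw)-abx\bigr),\qquad\bigl(x,\ as(s\tilde p-cw)\bigr).
$$
The second coordinates add up to $a\tilde p-abx=p$. $\Box$

The following lemma is the main step. The strength of the coupling is fixed by the pilot and does not depend on the angle.

**LEMMA 6.** *A circuit with 15 noisy beam splitters turns modes holding $(x_1,p_1)$ and $(x_2,p_2)$ into modes holding $(x_1,p_1+x_2)$ and $(x_2,p_2+x_1)$.*

**PROOF.** Apply Lemma 5 to each mode. The main modes hold $(x_j,p_j-q_j)$. After (R4), the side modes have points $(X_j,P_j)+O(\delta)$, where
$$
X_j=a_jx_j,\qquad P_j=b_jx_j+q_j/a_j .
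$$
Apply Lemma 4 to the side modes with $\kappa=-a_1a_2$. The outputs hold $(X_j',P_j')$, where
$$
\begin{aligned}
X_1'&=cX_1+sX_2+uc\kappa,& P_1'&=cP_1+sP_2+us,\\
X_2'&=-sX_1+cX_2-us\kappa,& P_2'&=-sP_1+cP_2+uc .
\end{aligned}
$$
By (R2), read the two quantities
$$
y_1=P_1'-\frac{s}{c\kappa}X_1',\qquad y_2=P_2'+\frac{c}{s\kappa}X_2'
$$
up to $O(\delta)$. Neither contains $u$. Using $c^2+s^2=1$, we obtain
$$
cy_1-sy_2=P_1-\frac{X_2}{\kappa},\qquad
sy_1+cy_2=P_2-\frac{X_1}{\kappa}+\frac{c^2-s^2}{sc\kappa}X_2 . \tag{5.1}
$$
Both cross terms have the coefficient $-1/\kappa$, whatever $\hat\tau$ is.

Multiplying the two expressions in (5.1) by $a_1$ and $a_2$, we know
$$
q_1+x_2+t_1x_1,\qquad q_2+x_1+t_2x_2
$$
up to $O(\delta)$, where $t_1,t_2$ are known and $O(1)$. Add these numbers to the second coordinates of the main modes by (R1). The modes then hold $(x_1,p_1+x_2+t_1x_1)$ and $(x_2,p_2+x_1+t_2x_2)$. The terms $t_jx_j$ are removed by (R3). $\Box$

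It remains to remove a frame physically. Every beam splitter used for this purpose changes the frame again. We therefore use all the beam splitters first and choose the correction afterwards, in the manner of [11, 12].

**LEMMA 7.** *A circuit with 15 noisy beam splitters turns a mode holding $z$ into a mode whose point is $z+O(\delta)$.*

**PROOF.** Let $z=(x,p)$. Apply Lemma 5 three times to the main mode, and keep the side modes unmeasured.

1. After the first application, the main mode holds $(x,p')$ with $p'=p-q_1$. The side mode holds $(x,q_1)$.
2. For the second, regard the main mode as holding $(p',-x)$ by (R3). Afterwards it holds $(p',-x')$, and hence $(x',p')$, with $x'=x+q_2$. The side mode holds $(p',q_2)$.
3. After the third, the main mode holds $(x',p'')$ with $p''=p'-q_3$. The side mode holds $(x',q_3)$.

Let $S$ be the frame in which the main mode now holds $(x',p'')$. For known numbers $t_1,t_2,t_3=O(1)$, to be chosen from $S$, read
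$$
y_1=q_1+t_1x,\qquad y_2=q_2-t_2p',\qquad y_3=q_3+t_3x'
$$
up to $O(\delta)$ by (R2). We have
$$
p'=p+t_1x-y_1,\qquad x'=x+t_2p'+y_2,\qquad p''=p'+t_3x'-y_3 .
$$
Remove the contribution of the $y_j$ by (R1). The main mode then holds $Az$ in the same frame $S$, where
$$
A=\begin{pmatrix}1&0\\t_3&1\end{pmatrix}\begin{pmatrix}1&t_2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\t_1&1\end{pmatrix}.
$$
Every $A\in SL_2(\mathbf R)$ with $A_{12}\ne0$ has this form, with
$$
t_2=A_{12},\qquad t_1=(A_{11}-1)/A_{12},\qquad t_3=(A_{22}-1)/A_{12}.
$$

Choose a rotation $\Omega$ such that the first row of $A=S^{-1}\Omega$ is $(0,l)$ with $l>0$. Then $l\ge1/\|S\|$, so all $t_j$ are $O(1)$. The point of the main mode is $SAz+O(\delta)=\Omega z+O(\delta)$. A phase shift removes $\Omega$. $\Box$

**THEOREM 1.** *Let $L,\mu\ge1$ and $0<\gamma\le1/2$. There is a circuit with 60 noisy beam splitters, depending only on $(L,\mu,\gamma)$, that has error at most $\gamma$ at photon number $\mu$ for every law of the angles satisfying (A). The factor $e^r$ and the moduli of all displacements are at most $(L\mu/\gamma)^C$.*

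**PROOF.** First we construct the circuit. Regard the second mode as holding $(-p_2,x_2)$ and apply Lemma 6. The held points are transformed by
$$
(x_1,x_2)\mapsto(x_1,x_1+x_2),\qquad(p_1,p_2)\mapsto(p_1-p_2,p_2).
$$
Thus we can add either $x$-coordinate to the other. By (R3) we can also multiply either one by a nonzero constant. In each case the $p$-coordinates are transformed by the inverse transposed matrix. The sequence
$$
(x_1,x_2)\mapsto(x_1+x_2,\,x_2)\mapsto(x_1+x_2,\,-2x_2)\mapsto(x_1+x_2,\,x_1-x_2)\mapsto\frac{(x_1+x_2,\ x_2-x_1)}{\sqrt2}
$$
uses Lemma 6 twice. Its matrix is $R_{\pi/4}$, which equals its own inverse transpose. Finally apply Lemma 7 to both modes. The total is $2\cdot15+2\cdot15=60$ beam splitters.

Start with the input bound $M=K$. Each lemma turns its input bound into an output bound polynomial in $K,M,1/\delta$, and the number of steps is fixed. Hence all points and displacements are at most $(K/\delta)^C$ in a regular run with $|\xi|\le K$. In such a run the output is
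$$
\xi'=R_{\pi/4}\xi+O(\delta). \tag{5.2}
$$
In other runs, give any undefined quantity an arbitrary value and omit any displacement exceeding this bound. By (A) and Chebyshev's inequality, a run is irregular with probability at most $CL/K$.

Next we pass from (5.2) to operators. Let $\mathcal H_k$ be the two-mode space with at most $k\ge1$ photons in total. It is invariant under $U$. Let $F$ be an operator on $\mathcal H_k$ of Hilbert–Schmidt norm one. Its Wigner function $W_F$ has $L^2$ norm $1/\pi$ and equals $e^{-2|\xi|^2}$ times a polynomial of degree at most $2k$. So it is a combination of Hermite functions of degree at most $2k$.

Differentiation, or multiplication by a coordinate, raises the degree of such a combination by at most one and multiplies its $L^2$ norm by at most $C\sqrt k$. The Sobolev and Cauchy–Schwarz inequalities on $\mathbf R^4$ therefore give
$$
\sup|W_F|+\sup|\nabla W_F|+\int(1+|\xi|)\,|W_F(\xi)|\,d\xi\le(2k)^C .
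$$
For two such operators $F,F'$, we have
$$
{\rm tr}\,F'\bigl(\Lambda(F)-UFU^*\bigr)=\pi^2\int W_F(\xi)\,E\bigl[W_{F'}(\xi')-W_{F'}(R_{\pi/4}\xi)\bigr]\,d\xi ,
$$
where the expectation is over runs started at $\xi$. Treat separately the region $|\xi|>K$, the irregular runs, and the runs covered by (5.2). The modulus of the trace is then at most
$$
\varepsilon_1:=(2k)^C\bigl(L/K+K^C\delta\bigr). \tag{5.3}
$$

Finally we prove (2.1). By purification it suffices to consider a pure input $\psi$. Suppose first that $\psi$ has a Schmidt decomposition $\sum_j\sqrt{\lambda_j}\,e_j\otimes f_j$ with all $e_j\in\mathcal H_k$. The overlap of the actual and ideal outputs is
$$
\sum_{j,l}\lambda_j\lambda_l\,\langle Ue_j|\,\Lambda(|e_j\rangle\langle e_l|)\,|Ue_l\rangle\ \ge\ 1-\varepsilon_1
$$
by (5.3). Their distance in trace norm is therefore at most $2\sqrt{\varepsilon_1}$.

For $k>\mu$, a general $\psi$ of mean photon number at most $\mu$ is within $2\sqrt{\mu/k}$ in trace norm of its normalized projection to $\mathcal H_k$. Thus the error is at most $4\sqrt{\mu/k}+2\sqrt{\varepsilon_1}$. Take $k=\lceil64\mu/\gamma^2\rceil$. Then choose $K$, and after it $\delta$, so that $\varepsilon_1\le\gamma^2/16$. Both $K$ and $1/\delta$ can be taken at most $(L\mu/\gamma)^C$. $\Box$

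**REMARK 3.** Gaussian operations cannot protect Gaussian states against Gaussian channels [17]. Theorem 1 is consistent with this. A beam splitter averaged over a random angle is in general not a Gaussian channel, and our feedforward is nonlinear in the readings.

## 6. Correcting Hayashi's method without stopping the transformation

We replace each beam splitter of $G_2$ by the circuit of Theorem 1 and keep Hayashi's final measurements. Let $\tilde\theta,\tilde\eta,\tilde\nu$ be the estimators (3.1), each truncated to an interval $[-\ell,\ell]$.

**THEOREM 2.** *Assume (A). Let $n=2^m\ge2$, $\mu\ge1$ and $0<\gamma\le1/2$. The circuits and $\ell$ can be chosen so that, whenever $\theta^2+\eta^2+\nu\le\mu$,*

- *each of $\tilde\theta,\tilde\eta,\tilde\nu$ has bias of modulus at most $\gamma$, and*
- *each entry of their mean square error matrix differs from that of $V_2$ by at most $\gamma$.*

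*The scheme uses $60(n-1)$ noisy beam splitters. The factor $e^r$ and the moduli of all displacements are at most $(nL\mu/\gamma)^C$.*

*In particular, take $\mu=n$ and $\gamma=n^{-2}$ in the noise model of [4]. Then $r\le C\log(nL)$, and for every $\epsilon>0$ and every $(\theta,\eta,\nu)$,*
$$
\lim_{n\to\infty}n\,E\bigl[(\tilde\theta-\theta)^2+(\tilde\eta-\eta)^2+(\tilde\nu-\nu)^2\bigr]=(\nu+1)^2 . \tag{6.1}
$$

**PROOF.** Let $d$ be the error vector of (3.1) in the ideal experiment. Its first two components are normal, and the third is a centered mean of geometric variables. Hence $E|d|^4\le C\mu^4$.

For $\ell\ge2\mu$, truncation never increases the modulus of a component of the error, and it acts only when $|d|\ge\ell/2$. It therefore changes the first and second moments of the error by at most $C\mu^4/\ell^2$. Take $\ell=C\mu^2/\sqrt\gamma$, with $C$ large enough that this change is at most $\gamma/2$.

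Put $\gamma_1=\gamma/(24\ell^2)$ and $L'=60nL/\gamma_1$. Use the circuit of Theorem 1 with parameters $(L',\,n\mu,\,\gamma_1/n)$. By (A), with probability at least $1-\gamma_1$, all the angles satisfy $|\sin2\tau_k|\ge1/L'$.

Condition on any such values of the angles. They satisfy (A) with constant $L'$, so each of the $n-1$ circuits has error at most $\gamma_1/n$ at photon number $n\mu$. Write the difference of the actual and ideal final states as a telescoping sum. In its $j$-th term, the gates before the $j$-th are ideal and those after it are actual. The ideal gates preserve the total mean photon number, which is at most $n\mu$. Each term thus has trace norm at most $\gamma_1/n$.

After averaging over the angles, the final states differ by at most $3\gamma_1$ in trace norm. Each truncated error is bounded by $2\ell$. Its first and second moments, including the mixed ones, therefore differ between the two experiments by at most $12\ell^2\gamma_1=\gamma/2$. This proves the first assertions. The limit (6.1) follows from (3.2). $\Box$

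## 7. Lower bound for the squeezing

We now show that bright displacements and feedforward cannot replace the squeezing in Theorem 1.

**THEOREM 3.** *Assume (B). Suppose that a circuit uses at most $N\ge1$ noisy beam splitters and that all its ancillas have squeezing parameter at most $r$. The number of ancillas and the sizes of the displacements are unrestricted. If the circuit has error at most $\gamma>0$ at photon number $1$, then*
$$
\gamma\ge(36NLe^r)^{-4}.
$$

**PROOF.** We show that the passive part of an accurate circuit must itself nearly combine the two inputs into one mode, and that this is improbable.

Let each input be one half of a two-mode squeezed vacuum with mean photon number $1/8$ per mode. Let $\chi\in\mathbf C^2$ be the complex conjugate of the pair of reference points. The joint Wigner function is proportional to $e^{-Q_0}$, where
$$
Q_0(\xi,\chi)=\tfrac52\bigl(|\xi|^2+|\chi|^2\bigr)-3\,{\rm Re}\langle\xi,\chi\rangle .
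$$
The ideal output is the pure Gaussian state with the form $Q_*(y,\chi)=Q_0(R_{\pi/4}^*y,\chi)$.

Condition on all angles and readings. The operations are then fixed, and the state of the outputs and the reference is Gaussian. Its Wigner function is proportional to a translate of $e^{-Q}$ for a positive definite quadratic form $Q$. Let $F$ be its overlap with the ideal output. Since $E(1-F)\le\gamma/2$, we have
$$
P(1-F\le\gamma)\ge1/2. \tag{7.1}
$$

First we bound $Q$ from below. Let $\Gamma,\Gamma_*$ be the $8\times8$ covariance matrices of the two states. Let $\lambda_1,\dots,\lambda_8$ be the eigenvalues of $\Gamma_*^{-1}\Gamma$, and let $\lambda$ be the largest. The purity of a Gaussian state is $\det(4\Gamma)^{-1/2}$. Hence $\det(4\Gamma_*)=1$ and $\prod_j\lambda_j\ge1$, so that $\lambda\ge1$. Integrating the product of the two Wigner functions gives
$$
F^2\le\frac1{\det\bigl(2(\Gamma+\Gamma_*)\bigr)}=\prod_j\frac2{1+\lambda_j}\le\prod_j\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\le\frac{2\sqrt\lambda}{1+\lambda}.
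$$
Thus $(\lambda-1)/(\lambda+1)\le\sqrt{1-F^4}\le2\sqrt{1-F}$, and
$$
Q\ge Q_*/\lambda\ge\bigl(1-4\sqrt{1-F}\bigr)Q_* . \tag{7.2}
$$

Next we bound $Q$ from above. Regard the point of a measured mode as frozen at its measurement. The beam splitters and phase shifts of the run then form a unitary matrix on all the modes. Let $T$ be its $2\times2$ block from the inputs to the outputs. Displacements do not affect the quadratic part of the conditional density.

The conditioning factors involve only the measured modes. The form $Q$ is obtained by minimizing the full quadratic part over the free coordinates of those modes. Setting these coordinates to zero therefore gives an upper bound. The corresponding initial vector has input part $T^*y$, and its ancilla part has squared length $|y|^2-|T^*y|^2$. The form of an ancilla with point $\alpha$ is at most $2e^{2r}|\alpha|^2$. Hence
$$
Q(y,\chi)\le Q_0(T^*y,\chi)+2e^{2r}\bigl(|y|^2-|T^*y|^2\bigr). \tag{7.3}
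$$

Take $y=(1,0)$ and put
$$
v=R_{\pi/4}^*y=(1,1)/\sqrt2,\qquad t=T^*y,\qquad\Delta=|t-v| .
$$
Then $0\le1-|t|^2\le2\Delta$. If $\Delta>0$, take $\chi=2e^{2r}(t-v)/\Delta$. By (7.3),
$$
Q(y,\chi)-Q_*(y,\chi)\le-6e^{2r}\Delta+4e^{2r}\Delta=-2e^{2r}\Delta .
$$
Also $Q_*(y,\chi)\le4(1+|\chi|^2)\le20e^{4r}$. With (7.2), this gives $\Delta\le40e^{2r}\sqrt{1-F}$. By (7.1),
$$
P(\Delta\le\Delta_0)\ge1/2,\qquad\text{where }\Delta_0:=40e^{2r}\sqrt\gamma . \tag{7.4}
$$

Finally we show that
$$
\Delta_0\ge\frac1{32N^2L^2}. \tag{7.5}
$$
We may assume $\Delta_0<1/4$. Extend $v$ by zeros on the ancillas, and let it pass through the beam splitters and phase shifts of the run. Initially each component has squared modulus at most $1/2$. Its final component in the first output is $\langle t,v\rangle$. If $\Delta\le\Delta_0$, this has squared modulus at least $1-2\Delta_0>1/2$. Moduli change only at beam splitters, so some beam splitter must then produce a component at least this large.

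Condition on the past before a given beam splitter. The entering components $a,b$ are fixed, and $|a|^2+|b|^2\le1$. Diagonalizing a real quadratic form gives
$$
|a\cos\tau+b\sin\tau|^2=w_1\cos^2(\tau-\tau_0)+w_2\sin^2(\tau-\tau_0),
$$
where $w_1,w_2\ge0$, $w_1+w_2\le1$, and $\tau_0$ is determined by the past. For the other output, the sine and cosine on the right are exchanged. Both squared moduli are thus at most the larger of $\cos^2(\tau-\tau_0)$ and $\sin^2(\tau-\tau_0)$.

One of them can reach $1-2\Delta_0$ only if $|\sin2(\tau-\tau_0)|\le2\sqrt{2\Delta_0}$. By (B) and the length estimate of Remark 1, this has conditional probability at most $2L\sqrt{2\Delta_0}$. Summing over the beam splitters and using (7.4), we get $1/2\le2NL\sqrt{2\Delta_0}$. This is (7.5).

Since $40\cdot32\le36^2$, the theorem follows from (7.5) and the definition of $\Delta_0$. $\Box$

## 8. Comparison and conclusion

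Consider the noise model of [4] with any fixed $\epsilon>0$. The naive scheme, which applies the heterodyne measurement to every sample, has asymptotic variance $(\nu+1)^2/n$ for $\nu$, in place of $\nu(\nu+1)/n$. The stopped scheme can reduce this, but it multiplies the variances of the location estimators by at least $2^{\epsilon m_0}$. The scheme of Theorem 2 attains all three noiseless asymptotic variances at once. By the bound of [3], the risk (6.1) cannot be improved in the Cramér–Rao sense, even with ideal devices.

For the simulation of one beam splitter, fix a noise law satisfying (B), a photon number $\mu\ge1$, and any budget of $N\ge60$ beam splitters. Theorems 1 and 3 show that the least squeezing parameter $r(\gamma)$ giving error at most $\gamma$ satisfies
$$
\frac14\log\frac1\gamma-\log(36NL)\ \le\ r(\gamma)\ \le\ C\log\frac{L\mu}{\gamma}.
$$
Its order is therefore exactly $\log(1/\gamma)$. The lower bound concerns the simulation of the beam splitter. It does not assert that every estimator attaining (6.1) needs squeezing.

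We have not tried to minimize the number 60 or the exponent $C$. The pilots are very bright, and the construction assumes exact single-mode operations and no loss, so it describes a limit in principle. Under these assumptions, random transparency imposes no loss of asymptotic accuracy on the estimation of the Gaussian $P$-function.
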